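# Worst-Case Identification and Prediction Times of a Competing Virus Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paré, Vrabac, Sandberg, and Johansson gave a rank test that decides whether noise-free data determine the spread parameters of a node in their discrete-time competing virus model. We determine how long one may have to wait for this test to succeed. For $m$ viruses on $n\ge256$ nodes, the longest finite wait is a tower of twos of height $\Theta(mn)$. We also construct two bi-virus models on the same graphs whose trajectories coincide for a tower of height $\Omega(n)$ steps, although only virus 1 survives in the first and only virus 2 in the second. In contrast, for $m\ge2$, a virus with homogeneous rates that is initially present at every node is identified by time $(m-2)n+3$ or never. Our examples satisfy all assumptions of the model. They use weighted directed graphs, specially chosen initial states, and nodes with healing rates close or equal to the largest permitted value.

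## I. Introduction

When strains, products, or ideas compete on a network, an observer would like to learn their spread rates and predict which will survive. Usually there is only one trajectory to learn from. If the data are inconclusive, the observer needs to know whether waiting can help.

Identification of a single virus in discrete time was studied in [2], [3]. In [1], the model was extended to competing viruses, identifiability from a given time series was characterized by a rank condition, and an online estimator was proposed that appends rows to a regression matrix as data arrive. The simulations in [1] recover the parameters within three steps, but no bound is given on the number of steps required. Known obstacles to epidemic estimation include the NP-hardness of selecting measurements [4] and statistical lower bounds for stochastic diffusion models [5]. These do not address a full state that is observed exactly.

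For general polynomial recurrences, deciding whether a sequence vanishes identically is PSPACE-hard [6] and has an Ackermannian upper bound [7]. Tower-type upper bounds were proved for orbits of dimension-preserving maps [8] and for the consistency of difference equations [9]. These results give no lower bound for the virus model, whose weights are nonnegative and whose nonlinear terms all pass through one susceptible fraction per node. To our knowledge, no growing lower bound on its identification time, with known graphs, has been published.

Our main contributions are two constructions. The first delays identification for a tower of height $\Omega(mn)$ when $n\ge256$. Thus the height grows with the number of viruses even on a fixed number of nodes. The second, for two viruses, hides the identity of the survivor for a tower of height $\Omega(n)$. Both use nongeneric initial states and the full range of healing rates permitted in [1]. To show that the heights have the right order, we adapt the dimension and degree counting of [8], [9].

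Section II recalls the model. Section III analyzes the networks used in both constructions. Section IV bounds the identification time, and Section V treats the surviving virus.

### A. Notation

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. The all-ones vector is $\mathbf 1$, and $x\gg0$ means that every entry of $x$ is positive. Superscripts $k$ index viruses, and square brackets index time.

## II. Competing Virus Model

The infection level of virus $k$ at node $i$ evolves as

$$x_i^k[t+1]=x_i^k[t]+h\Big(s_i[t]\sum_{j=1}^n\beta_{ij}^kx_j^k[t]-\delta_i^kx_i^k[t]\Big),\qquad s_i=1-\sum_{k=1}^m x_i^k. \tag{1}$$

We call $\sum_j\beta_{ij}^kx_j^k$ the *pressure* of virus $k$ at node $i$. The rates factor as $\beta_{ij}^k=\beta_i^ka_{ij}^k$. The matrices $A^k=(a_{ij}^k)$ and the period $h$ are known, while $\beta_i^k$ and $\delta_i^k$ are to be learned. The following assumptions collect those of [1].

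**Assumption 1.** The state $x[0]$ lies in $\mathcal D=\{x: x_i^k\ge0,\ s_i\ge0\text{ for all }i,k\}$.

**Assumption 2.** All parameters are nonnegative, $h>0$, $n>1$, and each matrix $(\beta_{ij}^k)$ is irreducible.

**Assumption 3.** Every healing rate satisfies $h\delta_i^k\le1$, and every node satisfies $h\sum_k\sum_j\beta_{ij}^k\le1$.

The set $\mathcal D$ is then positively invariant [1, Lemma 1]. After rescaling the rates, we may take $h=1$.

Let $\Phi_i^k[T]$ be the matrix with rows

$$\big(s_i[t](A^kx^k[t])_i,\ -x_i^k[t]\big),\qquad 0\le t<T.$$

The data $x[0],\dots,x[T]$ identify $(\beta_i^k,\delta_i^k)$, in the sense of [1, Theorem 4], exactly when this matrix has rank two.

**Definition 1.** The *identification time* $\tau_i^k$ is the least $T$ for which $\Phi_i^k[T]$ has rank two, or $\infty$ if there is none. Let $H(m,n)$ be the supremum of all finite identification times under Assumptions 1–3.

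**Lemma 1.** *If $t_0\ge2$ and $0<x_i^k[0]=\dots=x_i^k[t_0-1]\ne x_i^k[t_0]$, then $\tau_i^k=t_0$.*

*Proof.* Irreducibility gives $\beta_i^k>0$. By (1), an invertible column operation turns the rows of $\Phi_i^k[T]$ into $(x_i^k[t+1],x_i^k[t])$. These rows are equal for $t\le t_0-2$, and the row with $t=t_0-1$ is not proportional to them. ∎

## III. Analysis

We build a network that runs a counter on small deviations from an equilibrium. One node stays exactly constant until the counter overflows.

### A. Delays and Products

Let $0<\eta\le1/2$ and $\gamma=\eta(1-\eta)$. We consider *working nodes*, joined by infection rates $\eta W_{ij}^k$. Here $W^k$ is nonnegative, with row sums $d_i^k$. There are two types of working node:

- A *gate* has healing rate $1-\eta$ for all viruses, and we put $\pi_i=\eta$.
- A *store* has healing rate $1$ for all viruses, and we put $\pi_i=\eta/(1-\eta)$.

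For now, suppose that node $i$ also receives the constant external pressure

$$(\pi_i-\eta^2d_i^k)/m \tag{2}$$

of virus $k$. Later, additional nodes will supply it. Write

$$x_i^k=\frac{\eta+(1-\eta)u_i^k}{m},\qquad \bar u_i=\frac1m\sum_ku_i^k,\qquad y_i^k=\sum_jW_{ij}^ku_j^k.$$

We call $y_i\in\mathbb R^m$ the *input* of node $i$, and say that the node is *at rest* if $u_i=0$. The total pressure is $(\pi_i+\gamma y_i^k)/m$, and $s_i=(1-\eta)(1-\bar u_i)$. Substitution in (1) gives

$$u_i^k[t+1]=\eta\big(u_i^k[t]-\bar u_i[t]\big)+\gamma(1-\bar u_i[t])\,y_i^k[t]\quad\text{at a gate}, \tag{3}$$

$$u_i^k[t+1]=-\frac{\eta}{1-\eta}\,\bar u_i[t]+\gamma(1-\bar u_i[t])\,y_i^k[t]\quad\text{at a store}. \tag{4}$$

In this section we treat (3)–(4) as algebraic recursions on $t\in\mathbb Z$, at rest in the distant past.

A *signal* is a sequence in $\mathbb R^m$ that vanishes in the distant past. It is *common* if its $m$ components agree, in which case we identify it with a scalar sequence. A *pulse train* is a signal supported on $3\mathbb Z$.

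We represent signs by the standard dual-rail device. A *pair* of nodes *carries* $v$ if their states are $v$ and $-v$, and it has input $y$ if their inputs are $y$ and $-y$. A signal is *available* if it equals $\sum_rC_rv_r$, where each $C_r$ is a real diagonal matrix and each $v_r$ is carried by a pair. Any available signal can serve as an input. In layer $k$, use an edge of weight $|(C_r)_{kk}|$ from the node of the appropriate sign.

**Lemma 2.** *Let $v,w$ be available common pulse trains, and let $\mu=\lfloor m/2\rfloor+1$. The following common pulse trains can be made available:*

1. *$\gamma^3v[t-3]$, using six gates;*
2. *$\gamma^4v[t-3]w[t-3]$, using eight gates;*
3. *$\gamma^{3\mu}v[t-3\mu]$, using at most sixteen working nodes.*

*The coefficients used are bounded independently of $\eta$. In each of these modules, the states $u_i[t]$ sum to zero at all times.*

*Proof.* *1)* Give a pair of gates a common input $y$ that is never nonzero at two consecutive times. By induction in (3), the states are common, $\bar u[t]y[t]=0$, and the pair carries $\gamma y[t-1]$. Put three such pairs in series.

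*2)* One pair of gates carries $\gamma w[t-1]$. Four middle gates, indexed by $\sigma,\sigma'\in\{\pm1\}$, have inputs $\sigma v[t]+\sigma'\gamma w[t-1]$. Their states at times $3j+1$, $3j+2$, and $3j+3$ are

$$\gamma\sigma v[3j],\qquad \gamma^2\big(1-\gamma\sigma v[3j]\big)\sigma'w[3j],\qquad 0. \tag{5}$$

These sum to zero over $\sigma,\sigma'$. The two nodes $\pm$ of a final pair of gates receive the average of the two middle gates with $\sigma\sigma'=\mp1$. This input is $\pm\gamma^3v[3j]w[3j]$ at time $3j+2$ and zero otherwise. The argument of part 1 gives the result.

*3)* For $m=1$, use part 1. Otherwise, divide the viruses into $M=\lfloor m/2\rfloor$ groups of size two or three. Call a signal *grouped* if its components agree within each group, and identify it with a sequence in $\mathbb R^M$. We first construct two operations on grouped signals.

*Memory, with two nodes.* Let $\chi$ be diagonal, with entries $(1,-1)$ or $(1,1,-2)$ on each group. If $y$ is grouped, then $\chi y$ has mean zero. By (4), a pair of stores with input $\chi y$ has $\bar u=0$ and carries $\gamma\chi y[t-1]$. Hence $\gamma y[t-1]$ is available.

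*Averaging, with four nodes.* Give a pair of gates a grouped pulse train $y$ as input. Averaging (3) over $k$ gives $\bar u[t]=\pm\gamma\bar y[t-1]$ at its two nodes, so $\bar u[t]y[t]=0$. The recursion is therefore linear, and the pair carries the grouped signal defined by

$$u[t+1]=\eta u[t]+\gamma y[t]-\eta\bar u[t]\mathbf 1.$$

Apply a memory to $(\eta/\gamma)u+y$ and subtract $u$. The result is

$$\eta\bar u[t-1]\mathbf 1=\eta\gamma\bar y[t-2]\mathbf 1.$$

By weighting the groups beforehand and multiplying by $\gamma/\eta$, we make $\gamma^2\mathbf 1\phi^\top y[t-2]$ available for any fixed $\phi\in\mathbb R^M$. The coefficients are bounded because $1\le\eta/\gamma\le2$.

We now apply deadbeat pole placement across the groups. With $\Lambda=\operatorname{diag}(1,\dots,M)$, the pair $(\Lambda,\mathbf 1)$ is controllable. Choose $\phi$ so that $R=\Lambda+\mathbf 1\phi^\top$ satisfies $R^M=0$. Feedback preserves controllability, so there is a vector $\psi$ with $\psi^\top R^{M-1}\mathbf 1=1$ and $\psi^\top R^r\mathbf 1=0$ for all other $r\ge0$. Define the grouped pulse train

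$$\xi[t]=\gamma^3\big(R\xi[t-3]+\mathbf 1v[t-3]\big).$$

To realize this loop, pass $\Lambda\xi+\mathbf 1v$ through two memories, add $\gamma^2\mathbf 1\phi^\top\xi[t-2]$, and pass the sum through one more memory. This uses ten nodes. Another averaging operation and memory use six nodes and produce

$$\gamma^3\psi^\top\xi[t-3]=\gamma^{3(M+1)}v[t-3(M+1)].$$

All nodes in this module belong to pairs, so their states sum to zero. ∎

### B. A Slow Counter

For $z=(e,f,\kappa,a,b,w,q,c)\in\mathbb R^8$ and $c^-\in\mathbb R$, define the homogeneous quadratic map

$$Q(z,c^-)=\begin{pmatrix}e^2\\ ef\\ e\kappa\\ 2\kappa a-eb\\ ea\\ 2w^2-e^2+c^-(a-e)\\ \tfrac12q(e+w)+c^-(e-q)\\ c^-q+f(e-c)\end{pmatrix}. \tag{6}$$

It involves twelve distinct products of linear forms. Put $p_0=2$ and $p_l=p_{l-1}2^{p_{l-1}-1}$. Then $p_l\ge\operatorname{tow}(l+1)$.

**Lemma 3.** *There are sequences $z_l:\mathbb Z\to\mathbb R^8$, $l\ge0$, satisfying*

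$$z_l[g+1]=Q(z_l[g],c_{l-1}[g]),\qquad c_{-1}\equiv0,$$

*such that $f_0\equiv1$, $f_l\equiv0$ for $l\ge1$, and $c_l$ is the indicator of one residue class modulo $p_l$.*

*Proof.* For $l=0$, let $c$ alternate between $0$ and $1$, and let all other coordinates equal $1$.

For $l\ge1$, write $p=p_{l-1}$, and choose the time origin so that $c_{l-1}$ is the indicator of $p\mathbb Z$. Set

$$e=1,\quad f=0,\quad \kappa=\cos(2\pi/p_l),\quad a[g]=\cos(2\pi g/p_l),\quad b[g]=a[g-1].$$

These satisfy the first five rows of (6). For $g=jp+r$ with $1\le r\le p$, put $\theta_j=2\pi j/2^{p-1}$ and use a cosine product of Viète's type:

$$w[g]=\cos(2^{r-1}\theta_j),\qquad q[g]=\prod_{i=0}^{r-2}\frac{1+\cos(2^i\theta_j)}2.$$

If $r<p$, then $c^-=0$ and the rows for $w$ and $q$ hold directly. If $r=p$, then $c^-=w=1$. The two rows give $w[g+1]=a[g]=\cos\theta_{j+1}$ and $q[g+1]=1$, as required.

At $r=p$, the product $q[g]$ equals one if $2^{p-1}$ divides $j$. Otherwise one of its angles is an odd multiple of $\pi$, so it vanishes. Thus $c_l[g+1]=c_{l-1}[g]q[g]$ is the indicator of a residue class modulo $p2^{p-1}$. ∎

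### C. Closing the Loop

We circulate $L$ levels of the counter through a single circuit for $Q$. A *line* is a series of modules from part 1 or part 3 of Lemma 2, with total delay $3(L-1)$.

**Proposition 1.** *Let $L\ge2$, $p=p_{L-1}$, and $t_0=3pL+1$. Eight lines and 111 further gates can be connected so that the following holds for a family of initial states tending to rest. One gate $o$, the* probe*, is at rest for $0\le t<t_0$ and has $u_o[t_0]\gg0$. Moreover, $\sum_iu_i[t]=0$ for $0\le t<t_0$. The row sums $d_i^k$ have a bound $\bar d$ independent of $\eta$.*

*Proof.* Shift the sequences of Lemma 3 so that $c_{L-1}[g]=0$ for $0\le g\le p-2$ and $c_{L-1}[p-1]=1$. Put $\Gamma=\gamma^{6L+4}$, take $\alpha_0>0$, and let $\alpha_{g+1}=\Gamma\alpha_g^2$.

Define $Z[j]=0$ for $j<0$, $Z[l]=\alpha_0z_l[0]$ for $0\le l<L$, and

$$Z[j+L]=\Gamma Q(Z[j],Z_c[j-1]),\qquad j\ge0,$$

where a subscript on $Z$ selects a coordinate. Homogeneity and induction give

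$$Z[gL+l]=\alpha_gz_l[g]\qquad(0\le g\le p,\ 0\le l<L).$$

For $l=0$, this uses $Z_c[gL-1]=0$ for $g\le p-1$. Since $f_l\ne0$ only for $l=0$,

$$Z_f[j]Z_c[j-1]=\begin{cases}0,&j<pL,\\ \alpha_p\alpha_{p-1},&j=pL.\end{cases} \tag{7}$$

First drive the eight lines externally with the coordinates of the pulse train $v[3j]=Z[j+L]$, $j\in\mathbb Z$. Multiplying their outputs by $\gamma^3$ gives $\gamma^{3L}Z[j]$ at time $3j-3$. Delaying the unmultiplied output of the $c$-line by six more gates gives $\gamma^{3L}Z_c[j-1]$ at the same time. Thirteen product modules, containing 104 gates, then make

$$\Gamma Q(Z[j],Z_c[j-1])\qquad\text{and}\qquad\Gamma Z_f[j]Z_c[j-1]$$

available at time $3j$.

The first of these equals $v[3j]$ for $j\ge0$. We may therefore feed it back into the lines in place of the external drive, starting from the driven state at time zero. This state tends to rest as $\alpha_0\to0$.

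Use the second signal as the input of the probe, which has no outgoing edges in any $W^k$. By (3) and (7), the probe first moves at time $t_0$, when

$$u_o[t_0]=\gamma\Gamma\alpha_p\alpha_{p-1}\mathbf 1. \tag{8}$$

The zero sum and the bound on the weights follow from Lemma 2. ∎

## IV. Learning Spread Parameters

It remains to supply the pressure (2) from within a strongly connected network.

**Theorem 1.** *For every $m\ge1$ and $n\ge256$, there is a model satisfying Assumptions 1–3, with $x[0]$ in the interior of $\mathcal D$, and a node $o$ such that*

$$\operatorname{tow}(\lceil mn/768\rceil)\le\tau_o^k<\infty\qquad\text{for every virus }k.$$

*Proof.* Let $K=\lfloor n/128\rfloor-1$ and $L=K\mu+1$. Build each line in Proposition 1 from $K$ modules of part 3 of Lemma 2. This uses at most $128K+111\le n-1$ working nodes. Add gates at rest, with zero rows and columns in every $W^k$, until there are $n-1$. Choose $\eta$ so that

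$$m\eta(4+\bar d)\le1/10. \tag{9}$$

The last node is a *hub*, initially at level $1/(2m)$ for each virus. Its healing rates are $\eta^2$, and every working node infects it at rate $\eta/(n-1)$. It infects working node $i$ with virus $k$ at rate $2(\pi_i-\eta^2d_i^k)>0$.

Every layer is strongly connected through the hub. Each virus has total incoming rate at most $\eta(4+\bar d)$ at every node, so Assumption 3 holds. For small $\alpha_0$, the initial state is interior.

While $\sum_iu_i=0$, the hub has pressure $\eta^2/m$ for each virus. It therefore stays at level $1/(2m)$ and supplies exactly (2). By induction, the model follows Proposition 1 through time $t_0$.

Lemma 1 now gives $\tau_o^k=t_0\ge\operatorname{tow}(L)$. Finally, $K>n/384$ and $\mu>m/2$, so $L\ge\lceil mn/768\rceil$. ∎

For the upper bound we use only that (1) is quadratic. We need the following form of Bézout's inequality [10]: an algebraic subset of $\mathbb C^N$ defined by any number of polynomials of degree at most $D$ has at most $D^N$ irreducible components.

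**Lemma 4.** *Let the map $F:\mathbb C^N\to\mathbb C^N$ and the algebraic set $V$ be defined by polynomials of degree at most two. If the first $\operatorname{tow}(2N+1)$ points of an orbit of $F$ lie in $V$, then the whole orbit does.*

*Proof.* We may assume $V\ne\mathbb C^N$. Put

$$V_a=\bigcap_{j=0}^aF^{-j}(V),\qquad V_\infty=\bigcap_aV_a,\qquad U_a=\overline{F^a(V_a)},$$

with Zariski closures. The set $V_\infty$ is closed and forward invariant, and the $U_a$ are decreasing subsets of $V$. Each component of $U_a$ is the closure of the image of a component of $V_a$. Hence $U_a$ has at most $2^{N(a+1)}$ components.

Let $D(a)$ be the largest dimension of a component of $U_a$ not contained in $V_\infty$, or $-1$ if there is none. This function is nonincreasing. We claim that if $D(a)\ge0$, then $D(a')<D(a)$ for $a'=a+2^{N(a+1)}$.

Otherwise, some component $Y$ of $V_{a'}$ has $\overline{F^{a'}(Y)}$ of dimension $D(a)$ and not contained in $V_\infty$. For $a\le j\le a'$, the irreducible set $Y_j=\overline{F^j(Y)}$ lies in $U_a$, is not contained in $V_\infty$, and has dimension at least $D(a)$. It is therefore a component of $U_a$.

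By counting, $Y_j=Y_{j'}$ for some $j<j'$. Then $Y_j\cup\dots\cup Y_{j'-1}$ is a forward invariant subset of $V$, so it lies in $V_\infty$. This contradiction proves the claim.

Set $a_0=0$ and $a_{j+1}=a_j+2^{N(a_j+1)}$. Since $D(0)\le N-1$, we have $D(a_N)=-1$, and thus $V_{a_N}=V_\infty$. The numbers $b_j=N(a_j+1)$ satisfy

$$b_{j+1}=b_j+N2^{b_j}\le4^{b_j},$$

so $4b_{j+1}\le2^{4b_j}$. As $4b_0\le\operatorname{tow}(N+1)$, we obtain $a_N+1\le\operatorname{tow}(2N+1)$. ∎

**Theorem 2.** *For $m\ge1$ and $n\ge256$,*

$$\operatorname{tow}(\lceil mn/768\rceil)\le H(m,n)\le\operatorname{tow}(2mn+1).$$

*Moreover, if trajectories of two models with $m$ viruses and $n$ nodes agree through time $\operatorname{tow}(2mn+1)$, then they agree forever.*

*Proof.* The lower bound is Theorem 1. Suppose that $\Phi_i^k[\operatorname{tow}(2mn+1)]$ has a nonzero null vector $(r_1,r_2)$. Apply Lemma 4 with $N=mn$ to the set defined by $r_1s_i(A^kx^k)_i=r_2x_i^k$. The same vector annihilates every later row, so $\tau_i^k=\infty$. For two update maps $F$ and $\tilde F$, apply the lemma to $\{F=\tilde F\}$. ∎

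When virus $k$ is known to have homogeneous rates, the test of [1, Theorem 3] uses the matrix $\Phi^k[T]$ obtained by stacking the $\Phi_i^k[T]$ over all nodes. The wait is then short.

**Proposition 2.** *Let Assumptions 1–3 hold with $m\ge2$. Suppose that virus $k$ has homogeneous rates and $x^k[0]\gg0$. If $\Phi^k[T]$ ever has rank two, then it does for $T=(m-2)n+3$.*

*Proof.* Suppose the rank is one at this $T$. Then there is a number $r$ with $s_i[t](A^kx^k[t])_i=rx_i^k[t]$ for all $i$ and all $t<T$. Thus $x^k[t]=\lambda^tx^k[0]$ for $t\le T$, where $\lambda=1+r\beta^k-\delta^k$.

If $\lambda=0$, all later rows vanish. Otherwise, $A^kx^k[0]\gg0$ implies that $s[t]=s[0]$ for $t<T$.

Let $G$ be the linear map obtained by freezing $s$ at $s[0]$ in (1). The $T-1$ vectors $G^t(G-I)x[0]$, $0\le t\le T-2$, lie in

$$\Big\{z:\ z^k\in\mathbb Rx^k[0],\ \ \sum_{l=1}^mz^l=0\Big\}.$$

This space has dimension $(m-2)n+1=T-2$. The vectors are dependent, so their span is $G$-invariant. Hence $s$ is constant along $G^tx[0]$ for all $t$. This sequence is therefore the true trajectory, and the rank remains one. ∎

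For two viruses, four snapshots thus settle the homogeneous case whenever $x^k[0]\gg0$.

## V. Predicting the Surviving Virus

The limiting behavior of an epidemic can sometimes be determined even when its parameters cannot, as noted after Corollary 2 in [1]. We show that it too can remain undetermined for a tower of steps. Bi-virus networks with two stable outcomes are known [11]. We place such a network at a saddle and let the probe push it to one side.

**Theorem 3.** *For $m=2$ and every $n\ge256$, there are two models satisfying Assumptions 1–3 with the following properties.*

1. *They have the same $A^1,A^2,h$, and interior initial state, and their rates differ at only one node.*
2. *Their trajectories agree through time $\operatorname{tow}(\lceil n/96\rceil)$.*
3. *The first trajectory converges to $(\tilde x^1,0)$ and the second to $(0,\tilde x^2)$, where $\tilde x^1,\tilde x^2\gg0$.*

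*Proof.* **The models.** Let $L=\lceil n/96\rceil$, and build the lines from part 1 of Lemma 2. All working nodes are then gates, and $W^1=W^2$. There are $48(L-1)+111\le n-2$ of them. Pad to $n-2$ as before, and choose $\eta$ as in (9).

Add two hubs, numbered $1$ and $2$, with all healing rates $1/10$. Each hub infects working node $i$ with each virus at rate $\eta-\eta^2d_i^k$. For $\varepsilon\ge0$, put

$$Y^k=(1-\varepsilon)x_k^k+\varepsilon'\sum_{i\text{ working}}x_i^k,\qquad \varepsilon'=\frac{\varepsilon}{3\eta(n-2)}.$$

Let the pressure of virus $k$ be $Y^k/5$ at hub $k$ and $2Y^k/5$ at the other hub. The infection rates specified so far define $A^1$ and $A^2$.

Finally, multiply the incoming infection rates and the healing rate of virus $k$ at the probe by $\nu_k$. Take $(\nu_1,\nu_2)=(1,\frac12)$ in the first model and $(\frac12,1)$ in the second. Assumptions 2 and 3 hold for small $\varepsilon>0$.

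For every $\varepsilon$, both models have the equilibrium $x^*$ at which the working nodes are at rest, $x_k^k=1/6$, and $x_{3-k}^k=1/3$. At these values the hubs supply (2). Start the hubs there, and start the working nodes as in Proposition 1.

Before time $t_0$, the zero sum keeps the hubs fixed, and the factors $\nu_k$ only multiply zero increments. This proves parts 1 and 2 for small $\alpha_0$.

Exchanging both the viruses and the hubs fixes the initial state and exchanges the models. It therefore suffices to prove part 3 for the first model. Denote its update map by $F_\varepsilon$ and its Jacobian at $x^*$ by $J_\varepsilon$.

**Convergence for $\varepsilon=0$.** The hubs are now autonomous. With $X_k=x_k^k$, and with primes denoting the next value,

$$X_k'=\frac{X_k(9+2s_k)}{10},\qquad s_k'=\frac1{10}+\frac{s_k(9-2X_k-4X_{3-k})}{10}. \tag{10}$$

On $\Omega=\{x\in\mathcal D:X_1>X_2>0,\ s_1>s_2\}$, the ratio $X_1/X_2$ increases, and

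$$s_1'-s_2'\ge\tfrac3{10}(s_1-s_2)+\tfrac15s_2(X_1-X_2).$$

Thus $\Omega$ is invariant. Also, $s_2\ge1/10$ after one step.

Suppose that $X_2$ exceeded a positive constant infinitely often along an orbit in $\Omega$. Then so would $X_1-X_2$ and $s_1-s_2$. This would force $X_1/X_2\to\infty$ and hence $X_2\to0$, a contradiction. Therefore $X_2\to0$, and consequently $x_1^2\to0$.

Now $X_1'=X_1(11-2X_1-2x_1^2)/10$. For small $\theta\ge0$, the map $X\mapsto X(11-2X-2\theta)/10$ is increasing on $[0,1]$, and its positive orbits converge to $\frac12-\theta$. Comparison gives $X_1\to1/2$, and then $s_2\to1/3$. At this limit the hub Jacobian is triangular in the coordinates $(X_2,x_1^2,X_1,s_2)$, with diagonal $(\frac{29}{30},\frac9{10},\frac9{10},\frac7{10})$.

For a fixed hub state, the working nodes form a uniform contraction in the maximum norm. Indeed, on $\mathcal D$ their Jacobian has absolute row sums at most

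$$(1+\eta)/2+3\eta(4+\bar d)<0.7.$$

All orbits in $\Omega$ therefore converge to one linearly stable equilibrium $E$, with $x^2=0$ and $x^1\gg0$.

Choose a small closed ball $U$ about $E$, in an adapted norm, that $F_\varepsilon$ contracts into its interior for all small $\varepsilon$. The fixed point $E_\varepsilon\in U$ has $x^1\gg0$. It also has $x^2=0$, because that subspace is invariant and contains $E$.

**A cone of convergent states.** The linearization of (10) at $x^*$ acts on the sums $(X_1+X_2,s_1+s_2)$ and the differences $(X_1-X_2,s_1-s_2)$ by

$$\begin{pmatrix}1&1/30\\-3/10&4/5\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&1/30\\1/10&4/5\end{pmatrix},$$

respectively. The eigenvalues are $0.9$, $0.9$, and $0.9\pm1/(5\sqrt3)$. Together with the contraction estimate, this shows that for small $\varepsilon$, the matrix $J_\varepsilon$ has a simple eigenvalue $\lambda_\varepsilon\in(1.01,1.02)$ and all other eigenvalues in the open unit disc.

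Choose corresponding right and left eigenvectors $v_\varepsilon$ and $\varphi_\varepsilon$, continuous in $\varepsilon$, with $\varphi_\varepsilon v_\varepsilon=1$. By the Perron–Frobenius theorem, we may take both differences to be positive on $v_0$. Then $\varphi_0$ is a positive combination of the two differences.

Give $\ker\varphi_0$ a norm in which $J_0$ contracts, and put

$$\mathcal K=\{av_0+z:\ \varphi_0z=0,\ \|z\|\le\theta a\}.$$

Fix $\theta>0$ so small that both differences are positive on $\mathcal K\setminus\{0\}$. We have

$$F_\varepsilon(x^*+y)-x^*=J_0y+O\big((\varepsilon+\|y\|)\|y\|\big).$$

Hence, for a small fixed $r>0$ and all small $\varepsilon$, a displacement in $\mathcal K$ with $0<a\le r$ is mapped into $\mathcal K$ with $1.01a\le a'\le2a$. Its orbit reaches the compact set

$$x^*+\{y\in\mathcal K:r\le a\le2r\}\subset\Omega.$$

One fixed iterate of $F_0$ maps this set into the interior of $U$, and the same holds for $F_\varepsilon$ when $\varepsilon$ is small. Thus **every sufficiently small nonzero displacement in $\mathcal K$ leads to $E_\varepsilon$.**

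**The direction of the push.** Let $\xi$ have entries $(\nu_1,\nu_2)$ at the probe and zeros elsewhere. We show that $S=\varphi_\varepsilon\xi$ is positive for small $\varepsilon>0$.

Let $\varphi^k$ be the entry of $\varphi_\varepsilon$ for virus $k$ at the probe. Let $b^k$ have virus-$k$ entries $1/10$ at hub $k$ and $1/5$ at the other hub, and zeros elsewhere. The probe columns of $\varphi_\varepsilon J_\varepsilon=\lambda_\varepsilon\varphi_\varepsilon$ read

$$\lambda_\varepsilon\varphi^k=\big(1-\nu_k(1-\eta)\big)\varphi^k-\tfrac\eta2S+\varepsilon'\varphi_\varepsilon b^k.$$

Put $\omega_k=\nu_k/(\lambda_\varepsilon-1+\nu_k(1-\eta))>0$. Solving for $\nu_k\varphi^k$ and summing gives

$$\big(1+\tfrac\eta2(\omega_1+\omega_2)\big)S=\varepsilon'\big(\omega_1\varphi_\varepsilon b^1+\omega_2\varphi_\varepsilon b^2\big). \tag{11}$$

The displacement $b^1$ increases both $X_1-X_2$ and $s_1-s_2$ by $1/10$, and $b^2$ decreases both by $1/10$. Thus $\varphi_0b^1=-\varphi_0b^2>0$. Also, $\omega_1>\omega_2$ at $\varepsilon=0$, since $\lambda_0>1$ and $\nu_1>\nu_2$. By continuity, (11) gives $S>0$ for small $\varepsilon>0$.

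Fix such an $\varepsilon$, small enough for the preceding steps and with $v_\varepsilon\in\operatorname{int}\mathcal K$. Since $\lambda_\varepsilon^{-j}J_\varepsilon^j\xi\to Sv_\varepsilon$, we can fix $j\ge3L+3$ with $J_\varepsilon^j\xi\in\operatorname{int}\mathcal K$.

**The actual trajectory.** Let $\alpha_0\to0$ with everything else fixed. By (8),

$$x[t_0]=x^*+y+\zeta\xi,\qquad \zeta=\tfrac12(1-\eta)\gamma\Gamma\alpha_p\alpha_{p-1},$$

where $y$ is the displacement of the modules. At time $t_0$, the modules hold only fixed linear functions of $Z[pL],\dots,Z[pL+L]$, and each product module is at the first stage of (5). Hence $\|y\|=O(\alpha_p)$. Because $\alpha_p=\Gamma\alpha_{p-1}^2$, we have $\|y\|^2=o(\zeta)$.

On common signals, linearizing (3) deletes the factor $1-\bar u_i$. The delays act as before. The middle expression in (5) becomes $\gamma^2\sigma'w$, so every product module outputs zero. Under $J_\varepsilon$, the displacement $y$ therefore keeps zero sum, never affects the hubs or the probe, and vanishes within $3L+3$ steps.

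Taylor's formula now gives

$$x[t_0+j]=x^*+\zeta\big(J_\varepsilon^j\xi+o(1)\big).$$

For small $\alpha_0$, this is a small nonzero displacement in $\mathcal K$. The trajectory converges to $E_\varepsilon$, which proves part 3. ∎

Theorems 2 and 3 give the following consequence.

**Corollary 1.** *Let $m=2$ and $n\ge256$, and let Assumptions 1–3 hold. No rule can always name the surviving virus from $h$, the graphs, and the exact states through time $\operatorname{tow}(\lceil n/96\rceil)$, even if exactly one virus is promised to survive. The states through time $\operatorname{tow}(4n+1)$ determine the entire future trajectory.*

## VI. Conclusion

For $n\ge256$, the longest finite identification time under the assumptions of [1] is a tower of height $\Theta(mn)$. For two viruses, the worst-case time needed to determine the survivor is a tower of height $\Theta(n)$. Hence no elementary function of the network size gives a deadline after which a failed rank test for heterogeneous rates can be taken as final.

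These are worst-case statements about exact data, and the examples rely on nongeneric initial states and extremely small deviations. The gates also violate the stronger sampling condition $h(\delta_i^k+\sum_l\sum_j\beta_{ij}^l)\le1$ used in [12], [13]. The upper bound holds under that condition, but we do not know whether the lower bounds do.
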